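# Global Natural Selection on Rugged Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that Fisher-Rao natural gradient descent (FR-NGD) over a single isotropic Gaussian reaches the global minimum value, to any fixed accuracy, of highly multimodal random losses in high dimension. These losses are a quadratic well of arbitrary shape plus a smoothed fractional Brownian field. The algorithm draws two hypotheses per step and needs to know only which is better. It uses $O(d)$ evaluations in dimension $d$, which is the optimal order. For more general isotropic Gaussian fields, we give an explicit loss level that the algorithm reaches, and we prove that no Lipschitz-stable algorithm reaches a lower one. The guarantees follow from a deterministic bound on the loss that a population sheds as its variance shrinks.

**Keywords:** natural selection · Fisher information · evolution strategies · non-convex optimization · random landscapes · spin glasses

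## 1 Introduction

An infinite population is a global optimizer. For a loss $\mathscr L$ on hypotheses $h\in\mathbb R^d$, the replicator equation has the solution $\rho_t\propto\rho_0e^{-t\mathscr L}$, which concentrates near the global minima however many local minima there are. Raab, de Alfaro and Liu (2022) show that FR-NGD is the best approximation of this equation on any parametric family of distributions. They propose it as a method for non-convex optimization and test it on the two-dimensional Rastrigin function. Their theorem compares velocities at a single instant. **It leaves open whether global optimization survives the approximation.**

On which losses should we ask this question? In the worst case, a narrow hidden basin defeats every efficient method. The Rastrigin function is at the other extreme, because all of its Gaussian smoothings have the same minimizer. Between them lies the standard model of a *typical* rugged landscape,
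$$\mathscr L(h)=\tfrac12h^\top Dh+\xi(h),$$
where $D$ is positive definite and $\xi$ is an isotropic Gaussian random field. When the field is strong, the expected number of local minima is exponential in $d$, and no symmetry points to the best one.

**Our central result is that FR-NGD over isotropic Gaussians attains the global minimum value of such landscapes, to any fixed accuracy, in $O(d)$ evaluations**, for a class of fields that includes the smoothed fractional Brownian fields of every Hurst exponent (Theorem 1, Corollary 1). For general fields it reaches an explicit level $E_\star$, which no stable algorithm can beat (Theorem 3). The method is the usual Monte Carlo Euler scheme, with a smaller learning rate for the variance than for the mean. Its updates use no model of the landscape.

The mechanism has three parts. By the heat equation, a population that gives up variance lowers its mean loss in proportion to the average curvature of the smoothed landscape. Sampling noise keeps the population away from saddles, so this curvature is measured at approximate local minima. Finally, a random Hessian has a wide spectrum, so it can be nonnegative only if its average eigenvalue is large. Ruggedness therefore forces progress at every scale, and for the fields above the total is exactly the depth of the global minimum.

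### 1.1 Related Work

FR-NGD over search distributions underlies natural evolution strategies (Wierstra et al., 2014) and information-geometric optimization (Ollivier et al., 2017). Convergence proofs for these methods and their relatives cover quadratics (Akimoto et al., 2012; Kimura and Akimoto, 2026), scaling-invariant functions (Touré et al., 2023), and neighborhoods of local minima (Gissler, 2026). Fornasier et al. (2026) prove global convergence of related population methods, in a generality where black-box optimization has exponential worst-case cost. Graduated optimization (Hazan et al., 2016) assumes that each smoothed loss is strongly convex near its minimizer and that consecutive minimizers are close. Iwakiri et al. (2022) adapt the smoothing through the heat equation and prove convergence to stationary points. We know of no earlier polynomial-cost guarantee of global optimality for an evolution strategy on a glassy landscape.

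Our landscapes come from statistical physics. Their ground states were computed with replicas by Mézard and Parisi (1992) and Fyodorov and Sommers (2007). Rigorous free-energy formulas for related models are due to Klimovsky (2012) and Ben Arous and Kivimae (2024). Critical points and local minima were counted by Fyodorov (2004) and Ben Arous et al. (2024).

The closest algorithmic work concerns spherical spin glasses. Subag (2021) reaches their ground state, under full replica symmetry breaking, by following extreme eigenvectors of the Hessian. **The idea of integrating a Hessian edge across scales is his.** Message passing achieves similar results (El Alaoui et al., 2021), and Huang and Sellke (2022, 2023a) identify the threshold for Lipschitz algorithms. If $D$ has one or finitely many distinct eigenvalues, our landscapes restrict to such models on spheres or products of spheres, and $E_\star$ is the counterpart of their threshold. Those algorithms were designed for spin glasses. Our main contribution is that ordinary selection reaches the same level, for any spectrum of $D$, from comparisons alone.

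We also borrow several techniques. Sellke (2024) analyzes Langevin dynamics through the approximate local minima that it visits. Huang and Sellke (2023b) use first moments to exclude approximate critical points. Ge et al. (2015) show that noise escapes saddles. Our bound on the global minimum is the interpolation of Guerra (2003), in the form of Aizenman et al. (2003).

## 2 Preliminaries

We describe the landscapes in Section 2.1 and the algorithm in Section 2.2.

### 2.1 Setting

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_F$ for the Frobenius norm, and $\|\cdot\|$ for the operator norm of a matrix or multilinear form. "With high probability" means with probability tending to one as $d\to\infty$.

*Table 1: Variables*

| Symbol | Meaning |
|---|---|
| $h$, $\mathscr L$ | a hypothesis in $\mathbb R^d$, and the loss |
| $m$, $s$ | mean and total variance of the population $\rho=\mathcal N(m,\frac sdI)$ |
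| $F(m,s)$ | the mean loss $\mathbb E_{h\sim\rho}\,\mathscr L(h)$ |
| $g$, $H$, $\kappa$ | $\nabla_mF$, $\nabla_m^2F$, and the average curvature $\frac1d\operatorname{tr}H$ |
| $D$, $\mu$ | the well, and its limiting spectral distribution |
| $\xi$, $\Gamma$ | the random field, and its increment function |
| $\alpha$, $\eta$ | the step size, and the relative learning rate of the variance |

**Definition 1.** *A rugged landscape* is a sequence of losses $\mathscr L(h)=\frac12h^\top Dh+\xi(h)$ on $\mathbb R^d$ of the following form.

- The matrix $D$ is deterministic and symmetric. Its eigenvalues lie in a fixed interval $[t_-,t_+]\subset(0,\infty)$, and their empirical distribution converges to $\mu$.
- The field $\xi$ is centered and Gaussian, with $\xi(0)=0$ and
$$\mathbb E\big(\xi(h)-\xi(h')\big)^2=\frac2d\,\Gamma\Big(\frac{|h-h'|^2}2\Big),\qquad \Gamma(r)=\int(1-e^{-\omega r})\,\nu(d\omega).$$
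Here $\nu\ne0$ is a fixed measure on $(0,\infty)$ with $\int\omega^k\nu(d\omega)<\infty$ for all $k\ge1$.

By Schoenberg's theorem, this is the general form of an isotropic increment function valid in all dimensions, apart from a linear term and the smoothness condition.

Put $a=\Gamma'$ and $b=-\Gamma''$. Both are positive and decrease to zero. Put $G_k(v)=\int(t+v)^{-k}\mu(dt)$ and $G=G_1$.

**Definition 2.** *The selection threshold* is
$$E_\star=-\frac12\int_0^\infty\lambda_\star(s)\,ds,\qquad\text{where}\quad\lambda_\star(s)=\min_{v\ge0}\big[v+b(s)G(v)\big].\tag{1}$$

The minimizer $v_\star(s)$ is zero if $b(s)G_2(0)\le1$, and otherwise solves $b(s)G_2(v)=1$. It is continuous, nonincreasing and piecewise smooth. Since $0<\lambda_\star\le bG(0)$, we have $-\infty<E_\star<0$. The regime with exponentially many local minima in expectation is $b(0)G_2(0)>1$ (Ben Arous et al., 2024), although we do not use this fact.

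### 2.2 Fisher-Rao Natural Gradient Descent

Write a sample from $\rho$ as $h=m+\sqrt{s/d}\,z$, with $z$ standard Gaussian. The mean loss satisfies the heat equation
$$\partial_sF=\kappa/2,\qquad F(m,0)=\mathscr L(m).\tag{2}$$
The Fisher matrix has diagonal blocks $\frac dsI$ for $m$ and $\frac d{2s^2}$ for $s$. FR-NGD is therefore the case $\eta=1$ of
$$\dot m=-\frac sd\,g,\qquad\dot s=-\eta\,\frac{s^2}d\,\kappa.\tag{3}$$

Evolution strategies commonly use $\eta<1$. **This is again exact FR-NGD if the population carries neutral traits.** Appending coordinates that do not affect the loss, for a total of $d/\eta$ with variance $s/d$ each, divides the Fisher block for $s$ by $\eta$.

**Definition 3.** *Pairwise selection* starts at $(m_0,s_0)$. In each step, it draws independent hypotheses $h=m+\sqrt{s/d}\,z$ and $h'=m+\sqrt{s/d}\,z'$, and adds to the state
$$\Delta m=-\frac\alpha d\,u\sqrt s\;\frac{z-z'}2,\qquad\Delta s=-\frac{\alpha\eta}d\,u\,s\;\frac{|z|^2-|z'|^2}{2\sqrt d}.\tag{4}$$
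The *proportional* rule uses $u=\sqrt d\,(\mathscr L(h)-\mathscr L(h'))$. The *tournament* rule uses $u=\operatorname{sign}(\mathscr L(h)-\mathscr L(h'))$. The algorithm stops when $s\le s_1$, for a given $s_1>0$, and returns the current mean $\hat m$.

Under the proportional rule, (4) is an unbiased estimate of an Euler step of (3) of length $\alpha$. The tournament rule is its rank-based version. All our results for pairwise selection hold for both rules.

## 3 Global Natural Selection

We now state our primary results.

**Theorem 1 (Global Natural Selection; Main Result).** *Fix a rugged landscape.*

*(a) For all $\varepsilon,R_0>0$ there are constants $s_0,s_1,\alpha,\eta,C>0$ such that the following holds for all large $d$. From any deterministic $m_0$ with $|m_0|\le R_0$, with probability at least $1-\varepsilon$, pairwise selection stops within $Cd$ evaluations and*
$$\mathscr L(\hat m)\le E_\star+\varepsilon.$$

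*(b) Suppose that*
$$s\mapsto-v_\star'(s)/b(s)\quad\text{is nonincreasing.}\tag{5}$$
*Then $\min_h\mathscr L(h)\to E_\star$ in probability. In this case, pairwise selection attains the global minimum value to any fixed accuracy.*

Part (a) rests on a result in which the loss is not random. It needs two definitions.

**Definition 4.** A loss $\mathscr L\in C^8(\mathbb R^d)$ is *$K$-regular* if $\mathscr L(0)=0$ and, for all $h$,
$$\mathscr L(h)\ge|h|^2/K-K,\qquad\|\nabla^j\mathscr L(h)\|\le K(1+|h|)\quad(1\le j\le8).$$

**Definition 5.** A state $(m,s)$ is *$\delta$-settled* if $|g|\le\delta$ and at most $\delta d$ eigenvalues of $H$ lie below $-\delta$.

**Theorem 2 (Variance Becomes Fitness).** *For $K\ge1$ and $s_0\ge2$ there are constants $R,C_0$ with the following property. Fix $s_1\in(0,1]$, $\delta,\varepsilon>0$, and a Lipschitz function $w:[0,\infty)\to(0,\infty)$. Let $\mathscr L$ be $K$-regular, let $|m_0|\le K$, and let $E_0\in\mathbb R$. Suppose that whenever $|m|\le R$ and $s_1\le s\le2s_0$:*

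1. *$|H|_F^2\ge\delta d$;*
2. *if $(m,s)$ is $\delta$-settled, then $\kappa\ge w(s)$;*
3. *if $|g(m,s_0)|\le2\delta$, then $F(m,s_0)\le E_0$.*

*Take $\alpha$ small enough, $\eta=\alpha^{3/4}$, and then $d$ large enough. With probability at least $1-\varepsilon$, pairwise selection stops within $C\alpha^{-7/4}d$ steps and*
$$\mathscr L(\hat m)\le E_0-\frac12\int_{s_1}^{s_0}w(s)\,ds+C_0s_1+\varepsilon.\tag{6}$$
*The constant $C$ and the thresholds for $\alpha$ and $d$ are uniform over losses satisfying these hypotheses.*

The proofs are in the appendix. To obtain Theorem 1(a), we show that all settled states of a rugged landscape have average curvature at least $\int t\,\mu(dt)+\lambda_\star(s)$, up to a small error. **The argument does not need to know which local minimum the population occupies.**

### 3.1 Applications

Condition (5) follows from a condition on the field alone.

**Corollary 1.** *If $b^{-1/2}$ is concave, then (5) holds for every well $D$. In particular, pairwise selection attains the global minimum value to any fixed accuracy, in $O(d)$ comparisons, when $\Gamma$ is a positive multiple of*
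$$(1+r)^\vartheta-1\quad(0<\vartheta<1)\qquad\text{or}\qquad\log(1+r).$$

The first family consists of fractional Brownian fields with Hurst exponent $\vartheta$, smoothed at short distances. The second is the log-correlated field. For example, take $\Gamma(r)=\log(1+r)$ and $D=tI$ with $t<1$. This landscape is in the multimodal regime, and (1) gives $E_\star=\log t-t/2$.

The tournament rule behaves identically on every strictly increasing transformation of $\mathscr L$, so it also optimizes all of these transformed losses.

### 3.2 Limitations

The accuracy $\varepsilon$ is fixed as $d\to\infty$, and we do not estimate how $C$ depends on it. We approximate the optimal value, which need not mean approaching the exact minimizer. The proof uses an isotropic population, a small $\eta$, and sampling noise. It does not cover full covariance adaptation or the noiseless flow (3). We prove that (5) is sufficient for global optimality, but not that it is necessary.

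## 4 Optimality of Natural Selection

When (5) fails, the global minimum may lie below $E_\star$. We show that a broad class of algorithms is then unable to reach it.

Expand the field as $\xi(h)=d^{-1/2}\sum_i\chi_i\varphi_i(h)$, with independent standard Gaussian coefficients $\chi=(\chi_i)$.

**Definition 6.** A sequence of measurable maps $\chi\mapsto\mathcal A(\chi)\in\mathbb R^d$ is *stable* if, for some $L$ independent of $d$ and all $f\in\ell^2$,
$$|\mathcal A(\chi)|\le L,\qquad|\mathcal A(\chi+f)-\mathcal A(\chi)|\le L|f|/\sqrt d.$$

This is the Lipschitz class of Huang and Sellke (2022). In their setting it contains gradient descent, message passing and Langevin dynamics on dimension-free time scales, after modification on a negligible event. A stable algorithm may inspect the entire landscape. Randomized algorithms are included by conditioning on their seed.

**Theorem 3 (No Stable Algorithm Does Better).** *For every rugged landscape, every stable algorithm and every $\varepsilon>0$, with high probability $\mathscr L(\mathcal A)\ge E_\star-\varepsilon$.*

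Thus **pairwise selection does at least as well as every stable algorithm, on every rugged landscape**. This comparison does not require pairwise selection itself to be stable, and we do not claim that it is. Its linear cost cannot be improved by any algorithm.

**Theorem 4 (Linear Cost Is Necessary).** *Suppose an algorithm makes $o(d)$ adaptive evaluations of a rugged landscape and returns $\hat h$ in a ball of fixed radius about the origin. For every $\varepsilon>0$, with high probability $\mathscr L(\hat h)\ge-\varepsilon$.*

### 4.1 A Landscape with a Hidden Optimum

Some condition such as (5) is needed in Theorem 1(b). Take $D=I$ and $\Gamma(r)=1-e^{-\omega r}$ with $\omega>1$. Choosing $v=\sqrt{b(s)}$ in (1) gives $E_\star\ge-\int_0^\infty\sqrt b=-2$.

On the other hand, the unit ball contains at least $\omega^{d/2}$ points at mutual distance at least $\omega^{-1/2}$. Sudakov's inequality then gives $\mathbb E\min\mathscr L\le\frac12-c\sqrt{\log\omega}$. For large $\omega$, the global minimum is far below the reach of stable algorithms.

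## 5 Conclusion

The global reach of the replicator equation can survive its projection onto $d+1$ parameters. A Gaussian population that loses variance slowly attains the global minimum value of fractional Brownian landscapes at linear cost, and it matches the best stable algorithm on all the landscapes of Definition 1. Theorem 2 reduces the same question for any other regular loss to a bound on the curvature of its settled states.

## A Deferred Proofs

Section A.1 proves Theorem 2. Section A.2 describes the settled states of a rugged landscape, and Section A.3 deduces Theorem 1(a). Section A.4 computes the global minimum, and Section A.5 proves the optimality results. We use the Gaussian Poincaré and concentration inequalities and Dudley's entropy bound without further comment.

### A.1 Proof: Variance Becomes Fitness

Regularity gives $F(m,s)\ge|m|^2/K-K$, and it bounds $F(m_0,s_0)$ in terms of $K$ and $s_0$. Choose $R=R(K,s_0)$ so that
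$$F(m,s)>F(m_0,s_0)+1\quad\text{whenever }|m|>R.$$
By (2), $2\partial_s$ acts as an average of second directional derivatives. Hence the derivatives $\nabla_m^j\partial_s^iF$ with $j+2i\le8$ are bounded on $\{|m|\le R+1,\ 0\le s\le2s_0+1\}$ by some $C_0=C_0(K,s_0)$.

Call $\{|m|\le R,\ s_1<s\le2s_0\}$ the *window*. In this section, $c$ and $C$ denote positive constants independent of $d$ and of $\alpha\le1$. Terms written $O(\cdot)$ or $o(\cdot)$ refer to $d\to\infty$. They may depend on $\alpha$, and they are uniform over the window.

**Lemma 1 (One Generation).** *At each state in the window there is $\gamma\in[c,C]$ such that*
$$\mathbb E\Delta m=-\tfrac\alpha d\gamma s\,g+O(d^{-3/2}),\qquad\mathbb E\Delta s=-\tfrac{\alpha\eta}d\gamma s^2\kappa+O(d^{-3/2}).$$
*Moreover, $\mathbb E|\Delta m|^3\le C\alpha^3d^{-3/2}$ and $\mathbb E|\Delta s|^3\le C\alpha^3d^{-3}$. For every positive semidefinite $M$,*
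$$\mathbb E[\Delta m^\top M\Delta m]\ge c\,\alpha^2d^{-2}\operatorname{tr}M-C\|M\|d^{-3/2}.\tag{7}$$

*Proof.* Let $Y(z)=\sqrt d\,(\mathscr L(h)-F)$ and $Y'=Y(z')$. Then
$$\nabla Y=\sqrt s\,\nabla\mathscr L(h),\qquad\nabla^2Y=s\,d^{-1/2}\,\nabla^2\mathscr L(h).$$
All moments of $|h|$ are bounded. By the $L^p$ Poincaré inequality, so are those of $Y$ and of $u$. This gives the third-moment bounds. Projecting $Y$ onto the Hermite polynomials of degree two and using hypothesis 1 gives
$$\sigma^2:=\mathbb EY^2\ge\tfrac12|\mathbb E\nabla^2Y|_F^2=\tfrac{s^2}{2d}|H|_F^2\ge c.$$

Write $\mathbb E[u\mid z]=\Psi(Y)$. By antisymmetry, the two means in (4) are determined by
$$\mathbb E[\Psi(Y)z]\qquad\text{and}\qquad d^{-1/2}\,\mathbb E[\Psi(Y)(|z|^2-d)].\tag{8}$$
Under the proportional rule, $\Psi(y)=y$. Gaussian integration by parts evaluates (8) as $\sqrt s\,g$ and $s\kappa$, so $\gamma=1$.

For the tournament rule we use the second-order Poincaré inequality (Chatterjee, 2009):
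$$d_{\rm TV}\big(Y,\mathcal N(0,\sigma^2)\big)\le2\sqrt5\,\sigma^{-2}\big(\mathbb E|\nabla Y|^4\;\mathbb E\|\nabla^2Y\|^4\big)^{1/4}=O(d^{-1/2}).$$
So $\Psi$ is uniformly within $O(d^{-1/2})$ of $\Psi_0(y)=\mathbb E\operatorname{sign}(y-\sigma Z)$, where $Z$ is standard normal. By Bessel's inequality, replacing $\Psi$ by $\Psi_0$ changes (8) by $O(d^{-1/2})$. Integration by parts then turns (8) into
$$\mathbb E[\Psi_0'(Y)\nabla Y]\qquad\text{and}\qquad\mathbb E[\Psi_0'(Y)\,d^{-1/2}\langle z,\nabla Y\rangle].$$
By the Poincaré inequality, $d^{-1/2}\langle z,\nabla Y\rangle$ has variance $O(1/d)$, and so does $\langle e,\nabla Y\rangle$ for every unit vector $e$. We may therefore factor out $\gamma=\mathbb E\Psi_0'(Y)\in[c,C]$, with error $O(d^{-1/2})$.

Finally, $\mathbb Eu^2$ equals $2\sigma^2$ or $\Pr(Y\ne Y')$, and so it is at least $c$. The variable $(z-z')^\top M(z-z')$ has mean $2\operatorname{tr}M$ and standard deviation at most $C\sqrt d\,\|M\|$. Cauchy-Schwarz gives (7). ∎

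*Proof of Theorem 2.* Let $n=\lceil Ad/(\alpha\eta)\rceil$, where the constant $A$ is chosen below. Let $\tau$ be the first exit time from the window, capped at $n$.

We replace by zero any step with $|\Delta m|>1$ or $|\Delta s|>s_1/2$. By the third-moment bounds, this changes the run with probability $O(nd^{-3/2})=o(1)$. It changes the first and second moments of a step by $O(d^{-3/2})$. Taylor expansions now stay in the region where the derivatives are bounded.

For a function $f$ of the state, write $\mathcal Df=\frac d\alpha\mathbb E[\Delta f\mid m,s]$. Let $\mathbf 1_{\rm sad}$ indicate that more than $\delta d$ eigenvalues of $H$ lie below $-\delta$. Let $\mathbf 1_{\rm bad}$ indicate that the state is not $\delta$-settled.

*Step 1: three drifts.* Put $\Phi=F-\frac12\int_{s_1}^sw$, so that $\partial_s\Phi=(\kappa-w)/2$. At settled states, $\kappa\ge w\ge c$. Lemma 1 therefore gives
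$$\begin{aligned}
\mathcal DF&\le-c|g|^2+C\alpha+o(1),\\
\mathcal D\Phi&\le C\eta\mathbf 1_{\rm bad}+C\alpha+o(1),\\
\mathcal Ds&\le-c_1\eta+C\eta\mathbf 1_{\rm bad}+o(1),
\end{aligned}\tag{9}$$
for a constant $c_1>0$. Also $|\mathcal Ds|\le C\eta+o(1)$. Fix $A=2s_0/c_1$.

*Step 2: escape from saddles.* Choose a smooth function $\psi$, compactly supported in $(-\infty,-\delta/2]$ and equal to one on $[-C_0,-\delta]$. The formula $\psi(H)=\int\hat\psi(t)e^{itH}dt$ shows that the derivatives of $H\mapsto\psi(H)$ have dimension-free bounds in operator norm. Define
$$p=\psi(H)g,\qquad V=\sqrt{\alpha+|p|^2}.$$
The map $p$ has three bounded derivatives in $(m,s)$. Its Jacobian in $m$ is $J=\psi(H)H+S$, where $\|S\|\le C|g|$.

Expand $V$ to second order. The remainder, and the second-order terms involving $\Delta s$, have expectation $O(d^{-3/2})$. The other terms contribute to $\mathcal DV$ as follows.

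- The drift of $m$ contributes $-\gamma s\langle p,Hp+Sg\rangle/V\ge c|p|^2/V-C|g|^2$, since $p^\top Hp\le-\frac\delta2|p|^2$.
- The drift of $s$ and the second derivative of $p$ together contribute at least $-C(\eta+\alpha)$.
- The remaining term is $\frac d{2\alpha V}\mathbb E[\Delta m^\top J^\top PJ\Delta m]$, where $P=I-pp^\top/V^2\succeq0$.

To the last term we apply (7), together with
$$\operatorname{tr}(J^\top PJ)\ge|J|_F^2-\|J\|^2\ge\tfrac12\delta^3d\,\mathbf 1_{\rm sad}-Cd|g|^2-C.$$
Since $(|p|^2+\alpha)/V=V\ge\sqrt\alpha$ and $\alpha\le\eta$, we obtain
$$\mathcal DV\ge c\sqrt\alpha\,\mathbf 1_{\rm sad}-C|g|^2-C\eta-o(1).\tag{10}$$

*Step 3: unsettled states are rare.* Write $\mathsf S[f]=\frac\alpha d\,\mathbb E\sum_{k<\tau}f(k)$, where $f(k)$ is the value at step $k$. Then $\mathsf S[1]\le C/\eta$. The functions $F$ and $V$ are bounded.

Summing the first line of (9) gives $\mathsf S[|g|^2]\le C$. Summing (10) then gives $\mathsf S[\mathbf 1_{\rm sad}]\le C/\sqrt\alpha$. Since $\mathbf 1_{\rm bad}\le\mathbf 1_{\rm sad}+|g|^2/\delta^2$,
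$$\eta\,\mathsf S[\mathbf 1_{\rm bad}]\le C\alpha^{1/4}.$$

*Step 4: conclusion.* We have $\alpha\mathsf S[1]\le C\alpha^{1/4}$. The martingale parts of $F$, $\Phi$ and $s$, stopped at $\tau$, have variance at most $Cn\alpha^2/d\le C\alpha^{1/4}$.

Fix a small $\iota>0$, take $\alpha$ small, and then take $d$ large. By (9) and the inequalities of Markov and Doob, with probability at least $1-\varepsilon/2$, all $k\le k'\le\tau$ satisfy
$$F(k)\le F(0)+\iota,\qquad\Phi(k')\le\Phi(k)+\iota,\qquad s(k)\le s_0-c_1\alpha\eta k/d+\iota.$$
On the same event, $|s(k)-s_0|\le\iota$ as long as no step before $k$ is settled.

The first inequality prevents an exit through $|m|>R$. The third prevents an exit through $s>2s_0$, and it excludes $\tau=n$. Hence $s(\tau)\le s_1$.

In particular, there is a first settled step $k_0<\tau$. Its variance is within $\iota$ of $s_0$, so hypothesis 3 applies to its mean and gives
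$$\Phi(k_0)\le E_0-\tfrac12\int_{s_1}^{s_0}w+C\iota.$$
Finally, $\mathscr L(\hat m)-C_0s_1\le F(\tau)\le\Phi(\tau)\le\Phi(k_0)+\iota$. This proves (6). ∎

### A.2 Four Lemmas on Rugged Landscapes (2-5)

Let $\xi_s(m)=\mathbb E_z\,\xi(m+\sqrt{s/d}\,z)$ and $\lambda(m,s)=\frac1d\operatorname{tr}\nabla^2\xi_s(m)$. Then
$$F=\tfrac12m^\top Dm+\tfrac s{2d}\operatorname{tr}D+\xi_s(m),\qquad\kappa=\tfrac1d\operatorname{tr}D+\lambda.$$
Let $X$ be a GOE matrix with off-diagonal variance $1/d$. We use the following known result.

**Fact (Pastur, 1972; Biane, 1997).** *For $\beta\ge0$, the empirical spectral distribution of $D+\sqrt\beta X$ converges in probability to a compactly supported law $\mu_\beta$, of variance at least $\beta$. The map $\Lambda(v)=v+\beta G(v)$ is an increasing bijection*
$$\{v>-\min\operatorname{supp}\mu:\ \beta G_2(v)<1\}\longrightarrow(-\min\operatorname{supp}\mu_\beta,\ \infty).$$
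*On this domain,*
$$\int\frac{\mu_\beta(dt)}{t+\Lambda(v)}=G(v).\tag{11}$$

**Lemma 2 (Local Law).** *For fixed $(m,s)$, the gradient and Hessian of $\xi_s$ at $m$ are independent. Their laws are those of $\mathcal N(0,\frac{a_d}dI)$ and $\sqrt{b_d}\,(X+d^{-1/2}ZI)$, where $Z$ is an independent standard normal. The constants do not depend on $m$, and $a_d\to a(s)$, $b_d\to b(s)$.*

*Proof.* The spectral measure of $\xi$ is $\frac1d\int\mathcal N(0,\omega I)\,\nu(d\omega)$. Smoothing multiplies it by $e^{-s|k|^2/d}$ at frequency $k$. This replaces $\mathcal N(0,\omega I)$ by $q^{-d/2}\mathcal N(0,\frac\omega qI)$, where $q=1+2s\omega/d$.

Covariances of derivatives are moments of this measure, and its third moments vanish. Wick's formula gives the stated laws, with $a_d=\int\omega q^{-d/2-1}d\nu$ and $b_d=\int\omega^2q^{-d/2-2}d\nu$. Dominated convergence gives the limits. ∎

**Lemma 3 (Regularity).** *The variable*
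$$K_\xi=\max_{1\le j\le8}\ \sup_h\ \frac{\|\nabla^j\xi(h)\|}{\sqrt{1+|h|}}$$
*satisfies $\Pr(K_\xi>C+t)\le Ce^{-cd(1+t^2)}$ for $t\ge0$. Also, there is an absolute constant $C_1$ such that, for each fixed $s$, with high probability*
$$|\nabla\xi_s(m)|\le C_1\big(\sqrt{a(s)}+\sqrt{b(s)}\big)(1+|m|)\quad\text{for all }m.\tag{12}$$

*Proof.* Consider $\nabla^j\xi(h)[e_1,\dots,e_j]$, for $|h|\le r$ and unit vectors $e_i$. The spectral measure shows that this process has standard deviation at most $C/\sqrt d$, and canonical distance at most $C/\sqrt d$ times the Euclidean distance. For $r\ge1$, Dudley's bound gives an expected supremum of at most $C\sqrt{\log2r}$. Gaussian concentration and a union bound over $r=1,2,4,\dots$ prove the first claim.

The process $\langle\nabla\xi_s(m),e\rangle$ has canonical distance at most $\sqrt{a_d/d}\,|e-e'|+\sqrt{3b_d/d}\,|m-m'|$. Its expected supremum over $|m|\le r$ is thus at most an absolute multiple of $\sqrt{a_d}+r\sqrt{b_d}$. The same union bound proves (12). ∎

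In particular, $\mathscr L$ is $K$-regular with high probability, for some fixed $K$.

**Lemma 4 (One Spectrum Everywhere).** *Fix $R$ and $\bar s$. Uniformly over $|m|\le R$ and $0\le s\le\bar s$, the Wasserstein distance $W_1$ between the spectral distribution of $H-\lambda I$ and $\mu_{b(s)}$ tends to zero in probability.*

*Proof.* At a fixed point, $H-\lambda I$ has the law of $D+\sqrt{b_d}\,(X-\frac1d(\operatorname{tr}X)I)$. By the Fact and the boundedness of second moments, the expected distance tends to zero.

By the Hoffman-Wielandt inequality, the distance is a $C/d$-Lipschitz function of the standard Gaussians that form $X$. Any fixed deviation therefore has probability at most $e^{-cd^2}$. A net of fixed mesh has $e^{O(d)}$ values of $m$ and finitely many values of $s$, so a union bound covers it. Lemma 3 and the continuity of $\beta\mapsto\mu_\beta$ extend the bound off the net. ∎

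**Lemma 5 (Settled States Are Curved).** *For all $R,\bar s,\varepsilon>0$ there is $\delta>0$ such that, with high probability, every $\delta$-settled state with $|m|\le R$ and $0\le s\le\bar s$ has $\lambda\ge\lambda_\star(s)-\varepsilon$.*

*Proof.* We work on the high-probability events of Lemmas 3 and 4. It suffices to treat one fixed $s$. Indeed, a $\delta/2$-settled state at a nearby variance is $\delta$-settled at $s$, and $\lambda$ and $\lambda_\star$ are Lipschitz in $s$. Compactness of $[0,\bar s]$ then gives the general statement.

Write $b=b(s)$ and $e=-\min\operatorname{supp}\mu_b$. For each $\iota>0$, the law $\mu_b$ gives positive mass to $[-e,-e+\iota/4]$. If $\lambda<e-\iota$, Lemma 4 therefore puts a fixed fraction of the eigenvalues of $H$ below $-\iota/2$. Hence, for $\delta$ small in terms of $\iota$,
$$\text{every $\delta$-settled state has }\lambda\ge e-\iota.\tag{13}$$
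This finishes the proof if $\lambda_\star-\varepsilon<e$. That case includes $bG_2(0)\ge1$, where the Fact gives $e=\lambda_\star$.

In the remaining case, $bG_2(0)<1$ and $\lambda_\star=\Lambda(0)=bG(0)$. We exclude values of $\lambda$ near $\mathcal I=[e,\lambda_\star-\varepsilon]$ by comparing volumes. For $\theta\ge0$, define
$$\Sigma_\theta(x)=\int\log(|t+x|+\theta)\,\mu_b(dt)-\int\log t\,\mu(dt)-\frac{x^2}{2b}.$$
Integrating (11) from infinity gives
$$\int\log(t+\Lambda(v))\,\mu_b(dt)=\int\log(t+v)\,\mu(dt)+\tfrac b2G(v)^2.$$
Thus $\Sigma_0(\lambda_\star)=0$. By (11) again, $\Sigma_0'(\Lambda(v))=-v/b$, which is positive for $v<0$. So $\Sigma_0<0$ on $\mathcal I$. The functions $\Sigma_\theta$ are continuous for $\theta>0$ and decrease to $\Sigma_0$. By compactness, there are $\theta,c>0$ with $\Sigma_\theta\le-2c$ on $\mathcal I$.

Fix $x\in\mathcal I$ and $r>0$, and let $B$ be the unit ball. Consider the random set
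$$\Omega=\{m\in\mathbb R^d:\ |g|\le(1+\iota)r,\ |\lambda-x|\le2\iota\}.$$
Here $g=Dm+\nabla\xi_s(m)$. By Lemma 2, $\lambda$ is independent of $g$ and is centered Gaussian with variance $(b+o(1))/d$. Fubini's theorem gives
$$\mathbb E\operatorname{vol}\Omega\le\frac{(1+\iota)^d\operatorname{vol}(rB)}{\det D}\exp\Big(-\frac{dx^2}{2b}+C\iota d+o(d)\Big).$$

Now suppose that some $m$ with $|m|\le R$ has $|g|\le\delta$ and $|\lambda-x|\le\iota$. Let $|H|=(H^2)^{1/2}$ at this point. On the ellipsoid $m+r(|H|+\theta I)^{-1}B$, the gradient has norm at most $\delta+r+C(r/\theta)^2$, and $\lambda$ varies by at most $Cr/\theta$. If $r$ is small in terms of $\iota$ and $\theta$, and $\delta\le\iota r/2$, the ellipsoid lies in $\Omega$. Lemma 4 then gives
$$\operatorname{vol}\Omega\ge\operatorname{vol}(rB)\exp\Big(-d\int\log(|t+x|+\theta)\,\mu_b(dt)-\frac{\iota d}\theta-o(d)\Big).$$

By Markov's inequality, this has probability at most $\exp(d[\Sigma_\theta(x)+C_\theta\iota+o(1)])$. For small $\iota$, that is at most $e^{-cd}$. Finitely many intervals $[x-\iota,x+\iota]$ with $x\in\mathcal I$ cover $[e-\iota,\lambda_\star-\varepsilon]$. Together with (13), this proves the lemma. ∎

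### A.3 Proof: Selection Reaches the Threshold

*Proof of Theorem 1(a).* Put $\bar t=\int t\,\mu(dt)$. Fix $K\ge\max(1,R_0)$ such that $\mathscr L$ is $K$-regular with high probability, and let $\iota>0$ be small.

Choose $s_0\ge2$ so large that $\int_{s_0}^\infty\lambda_\star\le\iota$ and the coefficient in (12) at $s_0$ is at most $\iota$. This determines $R$ and $C_0$ in Theorem 2. Next choose $s_1$ so that $C_0s_1+\int_0^{s_1}(\bar t+\lambda_\star)\le\iota$, and set
$$w(s)=\bar t+\lambda_\star(s)-\iota/s_0.$$

For small $\delta\le\iota/2$, the three hypotheses of Theorem 2 hold with high probability:

1. By Lemma 4, the spectrum of $H$ has variance at least $b(2s_0)/2$, which gives hypothesis 1.
2. Lemma 5 gives hypothesis 2.
3. If $|g(m,s_0)|\le2\delta$, then (12) gives $t_-|m|\le\iota(2+|m|)$, so $|m|\le C\iota$. Also $\xi_{s_0}(0)\to0$ in probability, since its variance is $O(1/d)$. Hypothesis 3 therefore holds with $E_0=\frac12s_0\bar t+C\iota$.

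Here $C$ depends only on $t_\pm$. Theorem 2, applied with tolerance $\iota$, shows that with probability at least $1-\iota-o(1)$,
$$\mathscr L(\hat m)\le\tfrac12s_0\bar t-\tfrac12\int_0^{s_0}(\bar t+\lambda_\star)\,ds+C\iota\le E_\star+C'\iota.$$
The number of evaluations is $O(d)$. Taking $\iota$ small completes the proof. ∎

### A.4 Proof: The Global Minimum

Since $G(v_\star(s))$ is nondecreasing and $a(r)=\int_r^\infty b$, every $r\ge0$ satisfies
$$\int_0^r\big[v_\star+b\,G(v_\star)\big]ds+a(r)\,G(v_\star(r))\le-2E_\star.\tag{14}$$

We use two standard tools. The first is the Sudakov-Fernique inequality (Adler and Taylor, 2007). If two separable Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the first has the smaller expected supremum.

The second is the zero-temperature cascade of Ruelle (1987). Fix $0<\theta_1<\dots<\theta_n$, and consider the tree with leaves $\pi\in\mathbb N^n$. Label the edges below each vertex of depth $j-1$ by the points of an independent Poisson process with intensity $\theta_je^{-\theta_jx}dx$. Let $U_\pi$ be the sum of the labels along $\pi$.

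Attach independent marks to the vertices, identically distributed within each depth. Let $T_n(\pi)$ be a fixed function of the marks along $\pi$. Define $T_{j-1}=\theta_j^{-1}\log\mathbb E_je^{\theta_jT_j}$, where $\mathbb E_j$ integrates the mark at depth $j$. When these quantities are finite,
$$\mathbb E\max_\pi\,[U_\pi+T_n(\pi)]=\mathbb E\max_\pi U_\pi+\mathbb ET_0.\tag{15}$$
To see this, note that adding independent copies of a variable $T$ to such a Poisson process shifts it, in law, by $\theta_j^{-1}\log\mathbb Ee^{\theta_jT}$. Apply this from the leaves upward. The maximum at depth $j+1$ is a shifted Gumbel variable, whose exponential moment of order $\theta_j<\theta_{j+1}$ is finite.

*Proof of Theorem 1(b).* Part (a) gives the upper bound on $\min\mathscr L$. For the lower bound, Lemma 3 shows that with high probability the minimum lies in a fixed ball, on which $\mathscr L$ has a bounded Lipschitz constant. The minimum over each sphere concentrates. Since $\xi$ and $-\xi$ have the same law, it suffices to show, for each fixed $r>0$, that
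$$M:=\mathbb E\max_{|h|^2=r}\big[\xi(h)-\tfrac12h^\top Dh\big]\le-E_\star+o(1).$$

Take a partition $r=r_0>\dots>r_n=0$, numbers $0<y_1<\dots<y_n$, and $v_0\ge0$. Put
$$\theta_j=dy_j,\qquad\Delta_j=a(r_j)-a(r_{j-1}),\qquad v_j=v_{j-1}+y_j\Delta_j.$$
Let $Z_\pi\in\mathbb R^d$ be the sum along $\pi$ of centered Gaussian marks, with covariance $a(r)I/d$ at the root and $\Delta_jI/d$ at depth $j$. Let $Y_\pi\in\mathbb R$ be the sum of centered Gaussian marks with variance $\frac1d\int_{r_j}^{r_{j-1}}(r-t)b(t)\,dt$ at depth $j\ge1$.

Suppose that $\pi$ and $\pi'$ agree to depth exactly $j$, and let $q=|h-h'|^2/2$. After multiplication by $d/2$, the increments of $\xi(h)+Y_\pi$ and of $\langle Z_\pi,h\rangle$ have the respective variances
$$\Gamma(q)+ra(0)-(r-r_j)a(r_j)-\Gamma(r_j)\qquad\text{and}\qquad ra(0)-(r-q)a(r_j).$$
The second exceeds the first by $\Gamma(r_j)+a(r_j)(q-r_j)-\Gamma(q)$, which is nonnegative because $\Gamma$ is concave.

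Condition on $U$, and apply Sudakov-Fernique with the common mean $U_\pi-\frac12h^\top Dh$. On the sphere,
$$\langle Z_\pi,h\rangle-\tfrac12h^\top Dh\le\tfrac12rv_n+\tfrac12Z_\pi^\top(D+v_nI)^{-1}Z_\pi=:T_n(\pi).$$
Using (15) on both sides gives
$$M+\frac12\sum_jy_j\int_{r_j}^{r_{j-1}}(r-t)b(t)\,dt\le\mathbb ET_0.\tag{16}$$

We compute $T_0$ in an eigenbasis of $D$. For an eigenvalue $t$ and a standard normal $N$,
$$\frac1{\theta_j}\log\mathbb E\exp\frac{\theta_j\big(x+\sqrt{\Delta_j/d}\,N\big)^2}{2(t+v_j)}=\frac{x^2}{2(t+v_{j-1})}+\frac1{2\theta_j}\log\frac{t+v_j}{t+v_{j-1}}.$$
The last term is at most $\Delta_j/(2d(t+v_{j-1}))$. Therefore
$$2\,\mathbb ET_0\le rv_n+a(r)G(v_0)+\sum_j\Delta_jG(v_{j-1})+o(1).$$
The $j$th summand in (16) is at least $(r-r_{j-1})(v_j-v_{j-1})$. Summation by parts yields
$$2\limsup_dM\le\sum_jv_j(r_{j-1}-r_j)+\sum_j\Delta_jG(v_{j-1})+a(r)G(v_0).\tag{17}$$

By continuity, (17) also holds for $0\le y_1\le\dots\le y_n$. Take $v_j=v_\star(r_j)$. Then $y_j$ is the $b$-weighted average of $-v_\star'/b$ over $[r_j,r_{j-1}]$, so (5) gives the required ordering. As the mesh tends to zero, the right side of (17) tends to the left side of (14). ∎

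*Proof of Corollary 1.* Where $v_\star>0$, differentiating $bG_2(v_\star)=1$ gives
$$-\frac{v_\star'}b=(b^{-1/2})'\cdot\frac{G_2(v_\star)^{3/2}}{G_3(v_\star)}.$$
The first factor is positive and nonincreasing by assumption. The logarithmic derivative of $G_2^{3/2}/G_3$ is $3(G_4/G_3-G_3/G_2)$, which is nonnegative by Cauchy-Schwarz. Since $v_\star$ decreases, the second factor is also nonincreasing in $s$. Once $v_\star$ reaches zero, its derivative vanishes. This proves (5).

The examples have $\nu(d\omega)\propto\omega^{-1-\vartheta}e^{-\omega}d\omega$, with $\vartheta=0$ for the logarithm. For them, $b^{-1/2}\propto(1+s)^{1-\vartheta/2}$ is concave. ∎

### A.5 Proof: Optimality of Natural Selection

Following Huang and Sellke (2023a), we reveal the landscape in stages and bound the gain at each stage. A single martingale takes the place of their branching tree.

*Proof of Theorem 3.* As a function of $\chi$, the loss $\mathscr L(\mathcal A)$ has gradient of norm at most $C(1+K_\xi)/\sqrt d$. Its variance is therefore $O(1/d)$, and it suffices to prove $\liminf\mathbb E\mathscr L(\mathcal A)\ge E_\star$. We work along a subsequence that attains this lower limit.

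*Step 1: the martingale.* Fix $n$, and write $\chi$ as $n^{-1/2}$ times the sum of $n$ independent copies. Let $\zeta^1,\dots,\zeta^n$ be the corresponding fields, and let $\mathcal F_j$ be generated by the first $j$ copies. Put
$$p_j=j/n,\qquad\xi^j=n^{-1/2}\sum_{i\le j}\zeta^i,\qquad m_j=\mathbb E[\mathcal A\mid\mathcal F_j],\qquad x_j=m_{j+1}-m_j.$$
By stability and the Poincaré inequality,
$$\mathbb E[x_jx_j^\top\mid\mathcal F_j]\preceq\frac{L^2}{nd}I,\qquad\operatorname{Var}|x_j|^2=O(1/d).\tag{18}$$
Along a further subsequence, $|x_j|^2$ converges in probability to a constant $\Delta_j\le L^2/n$. Define
$$r_j=\sum_{i=j}^{n-1}\Delta_i,\qquad\mathcal E_j=\tfrac12m_j^\top Dm_j+\xi^j_{r_j}(m_j).$$
Then $\mathcal E_0\ge0$ and $\mathcal E_n=\mathscr L(\mathcal A)$.

*Step 2: one stage.* Let $M_j$ be $D$ plus the traceless part of $\nabla^2\xi^j_{r_j}(m_j)$, and let $y_j=\nabla\zeta^{j+1}_{r_j}(m_j)$. Expand $\mathcal E_{j+1}$ about $(m_j,r_j)$.

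The terms linear in $x_j$ with $\mathcal F_j$-measurable coefficients have mean zero, and so does $\zeta^{j+1}_{r_j}(m_j)$. By (2) and $|x_j|^2\to\Delta_j$, the decrease in smoothing cancels the trace part of the Hessian of $\xi^j_{r_j}$. Lemma 3 bounds the remainders in mean. We obtain
$$\mathbb E[\mathcal E_{j+1}-\mathcal E_j]=\mathbb E\big[\tfrac12x_j^\top M_jx_j+n^{-1/2}\langle y_j,x_j\rangle\big]+O(n^{-3/2})+o(1),\tag{19}$$
where the constant in $O(n^{-3/2})$ is independent of $n$ and $d$.

The field $\xi^j$ has the law of $\sqrt{p_j}\,\xi$. By Lemma 4, the spectral distribution of $M_j$ converges to $\mu_\beta$, where $\beta=p_jb(r_j)$. Take any $v>v_\star(r_j)$, so that $\beta G_2(v)<1$, and put $\Lambda=v+\beta G(v)$. By the Fact, $c=\Lambda+\min\operatorname{supp}\mu_\beta$ is positive.

Let $\widetilde M$ be $M_j+\Lambda I$ with all eigenvalues below $c$ raised to $c$. The expected trace of this correction is $o(d)$. By (18), it changes the expected quadratic form in $x_j$ by $o(1)$. Completing the square gives
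$$\tfrac12x_j^\top\widetilde Mx_j+n^{-1/2}\langle y_j,x_j\rangle\ge-\tfrac1{2n}\,y_j^\top\widetilde M^{-1}y_j.$$
Given $\mathcal F_j$, the vector $y_j$ is $\mathcal N(0,\frac{a_d}dI)$. By (11), $\frac1d\mathbb E\operatorname{tr}\widetilde M^{-1}\to G(v)$.

Now let $v$ decrease to $v_j=v_\star(r_j)$. Equation (19) yields
$$\liminf_d\mathbb E[\mathcal E_{j+1}-\mathcal E_j]\ge-\tfrac12v_j\Delta_j-\tfrac12G(v_j)\Big[p_jb(r_j)\Delta_j+\frac{a(r_j)}n\Big]-O(n^{-3/2}).$$

*Step 3: summation.* The bracket equals $A_{j+1}-A_j+O(n^{-2})$, where $A_j=p_ja(r_j)$. We have $A_0=0$ and $A_j\le a(r_j)$, and $G(v_j)$ is nonincreasing in $j$. Summation by parts therefore gives
$$\sum_{j<n}G(v_j)(A_{j+1}-A_j)\le a(r_0)G(v_0)+\sum_{j<n}G(v_j)\big(a(r_{j+1})-a(r_j)\big).$$
The partition $(r_j)$ has mesh at most $L^2/n$, and $r_0\le L^2$. Comparing the sums with integrals and applying (14) at $r_0$, we conclude that
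$$\liminf_d\mathbb E\mathscr L(\mathcal A)\ge E_\star-O(n^{-1/2}).$$
Letting $n\to\infty$ proves the theorem. ∎

*Proof of Theorem 4.* Condition on the algorithm's seed. Each evaluation reveals one linear functional of $\chi$. After Gram-Schmidt orthogonalization, each new answer is a fresh standard Gaussian coordinate. After $n$ evaluations, the conditional mean $\bar\chi$ therefore satisfies $\mathbb E|\bar\chi|^2\le n$.

Also, $\sum_i\varphi_i(h)^2=2\Gamma(|h|^2/2)\le a(0)|h|^2$. Given the answers, $\mathscr L(\hat h)$ thus has variance $O(1/d)$ and mean at least
$$\frac{t_-}2|\hat h|^2-\sqrt{\frac{a(0)}d}\,|\bar\chi|\,|\hat h|\ \ge\ -\frac{a(0)\,|\bar\chi|^2}{2t_-d}.$$
The right side tends to zero in probability when $n=o(d)$. ∎
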